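# The Error Floor of Actor-Critic Methods with Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider actor-critic with a multi-layer critic of width $m$, projected onto a ball of radius $R$ around its initialization. For constant $R$ and under a regularity assumption on the critic, the squared error is known to reach $O(\epsilon)+\tilde O(m^{-1/2})$, where $\epsilon$ is the error of the best critic in the ball. We determine how far the width term and the radius can be pushed when no regularity is assumed. For smooth activations in the neural tangent normalization, $1\le R\le\sqrt m$, and suitable step-sizes, the error floor is at most $O(\epsilon^2)+\tilde O(R^4/m)$.

Our main result is a matching lower bound. It covers every depth of at least two, a class of activations containing tanh and GELU, and every radius $R=m^\rho$ with $0<\rho<1/2$. For each $\xi>0$ we construct two-state problems, depending on $m$ but not on the initialization, in which the ball contains an exact critic. With small step-sizes, both the actor and critic errors nevertheless stay above $c\min\{1,R^4/m^{1+\xi}\}$ over arbitrarily long horizons. The threshold for the projection radius is therefore $m^{1/4}$.

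## 1 Introduction

*Actor-Critic (AC)* methods train a policy together with a *Temporal Difference (TD)* estimate of its value. When the critic is a neural network, analyses usually project its weights onto a ball around the initial point and compare the outcome with the best network in that ball. The resulting bounds contain a floor, which depends on the width $m$ and does not decrease with the number of iterations.

For double-loop methods with one hidden layer, Wang et al. (2019) obtained a floor of order $m^{-1/4}$, and Cayci et al. (2022) one of order $m^{-1/2}$. For TD at any depth, a term of order $m^{-1/2}$ appears in Tian et al. (2023a) and in the faster analysis of Ke et al. (2024). Our starting point is Tian et al. (2023b), which gave the floor $O(\epsilon)+\tilde O(m^{-1/2})$ for single-loop AC at any depth and constant radius. More recently, Chen et al. (2026) treated deep single-timescale AC with average rewards and continuous spaces.

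All of these are upper bounds. They do not show whether the algorithm really has a floor, nor how large the ball may be. The second question matters because, for a given architecture, enlarging the ball is the way to reduce $\epsilon$. One might expect any radius $R\ll\sqrt m$ to be safe, since the gradient of the network barely changes on such a ball.

Table 1: Width terms in the squared error, up to constants and logarithms.

| Reference | Algorithm | Hidden layers | Radius | Width term |
|---|---|---|---|---|
| Wang et al. (2019) | Double-loop AC | 1 | Constant | $\le m^{-1/4}$ |
| Tian et al. (2023a), Ke et al. (2024) | TD | Any | Constant | $\le m^{-1/2}$ |
| Tian et al. (2023b) | Single-loop AC | Any | Constant | $\le m^{-1/2}$ |
| Theorem 3.1 | Single-loop AC | $\ge2$ | $m^\rho$, $0<\rho<1/2$ | $\ge\min\{1,R^4/m^{1+\xi}\}$ |
| Theorem 3.2 | Single-loop AC | Any | $1\le R\le\sqrt m$ | $\le R^4/m$ |
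| Proposition 3.3 (one activation) | Single-loop AC | 1 | Constant | $\ge 1/m$ |

We show that this expectation is wrong. Without a conditioning assumption on the critic, the worst-case floor is essentially $R^4/m$ up to radius $m^{1/4}$, and it does not vanish for radii between $m^{1/4}$ and $m^{1/2}$. The lower bound concerns the stochastic algorithm itself, started from Gaussian weights, on a problem with a bounded number of states and actions.

The scale $m^{1/4}$ is familiar from supervised learning. Second-order terms of a two-layer network become visible there (Bai & Lee (2020)), and $m\gtrsim R^4$ is a sufficient condition for training two-layer classifiers (Taheri & Thrampoulidis (2024)). It is also known that bad local minima can be built by placing neurons where the activation is linear (Yun et al. (2019)). The difficulty here is to show that the algorithm falls into a trap from a random start and stays there. Our main idea is that the projection, once active, erases old updates faster than any single neuron can grow.

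## 2 Preliminaries

### 2.1 Markov Decision Processes (MDP)

We consider a finite MDP with states $S$, actions $A$, rewards $r$, discount $\gamma\in(0,1)$ and starting state $s_0$. For a policy $\pi_\theta$, let $Q^*_\theta$ be its action-value function and $V(\theta)$ its value at $s_0$. Let $P_\theta$ and $\mu_\theta$ be the transition matrix and stationary law on state-action pairs, and $P'_\theta,\mu'_\theta$ their counterparts on states. With $\phi_\theta(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, the policy gradient theorem reads
$$\nabla V(\theta)=\sum_{s,a}\phi_\theta(s,a)Q^*_\theta(s,a)\nabla\ln\pi_\theta(a|s).$$

**Assumption 2.1.** *Rewards are bounded. The score $\nabla\ln\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$. The chains $P'_\theta$ mix geometrically in total variation, uniformly in $\theta$, and $\mu'_\theta(s)\ge\mu_{\min}>0$.*

### 2.2 Parameterized Value Function

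Each pair $(s,a)$ has a feature vector $x(s,a)\in\mathbb R^d$. The critic has $K$ hidden layers of width $m$:
$$z^{(1)}=W^{(1)}x,\qquad z^{(k)}=\frac{W^{(k)}h^{(k-1)}}{\sqrt m},\qquad h^{(k)}=\sigma(z^{(k)}),\qquad Q(x,w)=\frac{b^Th^{(K)}}{\sqrt m}.$$
The vector $w$ collects the matrices $W^{(k)}$ and carries the Euclidean norm. The vector $b$ is fixed. We write $Q(w)$ for the vector of all outputs.

This is the neural tangent normalization of Liu et al. (2020), on which Tian et al. (2023b) build. The formula displayed in the latter has one more factor $m^{-1/2}$ at the output. We omit that factor, since it would confine a constant-radius ball to functions within $O(m^{-1/2})$ of the initial one.

**Assumption 2.2.** *We have $\|x(s,a)\|\le1$, $d\le m$ and $\|b\|_\infty\le1$. Both $\sigma$ and $\sigma'$ are Lipschitz. The entries of $w_0$ are independent $N(0,1)$.*

The lower bound applies to the following networks, which include those with tanh, GELU and SiLU activations.

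**Assumption 2.3.** *We have $K\ge2$. The activation is not affine, is $C^\infty$ near $0$, and satisfies $\sigma(0)=0\neq\sigma'(0)$. Half the entries of $b$ equal $1$ and the other half equal $-1$.*

### 2.3 Neural Actor-Critic

Let $\mathcal W=\{w:\|w-w_0\|\le R\}$. We study the algorithm of Tian et al. (2023b):
$$w_{t+1}=\mathbf{Proj}_{\mathcal W}\{w_t+\alpha^wf(O_t,w_t)\},\qquad\theta_{t+1}=\theta_t-\alpha^\theta\psi_t .$$
Here $O_t=(s_t,a_t,s_t',a_t')$ is a transition under $\pi_{\theta_t}$, and
$$f(O,w)=\big(r(s,a)+\gamma Q(s',a',w)-Q(s,a,w)\big)\nabla_wQ(s,a,w),$$
$$\psi_t=(1-\gamma)^{-1}Q(\hat s_t,\hat a_t,w_t)\nabla\ln\pi_{\theta_t}(\hat a_t|\hat s_t).$$
The pair $(\hat s_t,\hat a_t)$ is drawn afresh from $(1-\gamma)\phi_{\theta_t}$. Under *Markov sampling* $s_{t+1}=s_t'$, and under *i.i.d. sampling* $s_t$ is drawn from $\mu'_{\theta_t}$. Our results hold for both. We keep the original sign convention, in which the actor decreases $V$.

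### 2.4 Error Measures

Let $D_\theta=\mathrm{diag}(\mu_\theta)$, $\|e\|_\theta^2=e^TD_\theta e$, and $\mathcal N_\theta(e)=e^TD_\theta(I-\gamma P_\theta)e$. The last quantity is the combination of the $D$-norm and the Dirichlet semi-norm used by Ollivier (2018). Since $P_\theta$ is nonexpansive in $\|\cdot\|_\theta$,
$$(1-\gamma)\|e\|_\theta^2\le\mathcal N_\theta(e)\le2\|e\|_\theta^2.\tag{1}$$
Let $\epsilon=\sup_\theta\min_{w\in\mathcal W}\|Q(w)-Q_\theta^*\|_\infty$, and let $\hat w_\theta$ be a measurable choice of minimizer. With expectations conditional on $w_0$, define
$$\Delta_V=\frac1T\sum_{t<T}\mathbb E\|\nabla V(\theta_t)\|^2,\qquad\Delta_Q=\frac1T\sum_{t<T}\mathbb E\,\mathcal N_{\theta_t}\big(Q(w_t)-Q(\hat w_{\theta_t})\big).$$

Constants $c,C$ may depend on $K,\sigma,\gamma$ and the constants in Assumption 2.1. In the lower bound they may also depend on $\rho,\xi$. The symbols $\lesssim$ and $\tilde O$ further hide a fixed power of $\log(m|S||A|)$. "With high probability" means with probability $1-O(1/m)$ over $w_0$.

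## 3 Our Main Results

**Theorem 3.1 (Lower bound).** *Fix $\gamma$, $\rho\in(0,1/2)$, $\xi>0$, and an architecture satisfying Assumptions 2.2 and 2.3. Let $R=m^\rho$. There are constants $n,c,C_0>0$ such that, for every large even $m$, there is an MDP with two states, $n$ actions, features in $\mathbb R^3$ and a one-parameter policy with the following properties. It does not depend on $w_0$, it satisfies Assumption 2.1 with absolute constants, and with high probability:*

1. *Some $w^*$ with $\|w^*-w_0\|\le R/2$ satisfies $Q(w^*)=Q_\theta^*$ for all $\theta$. In particular, $\epsilon=0$.*
2. *For all $\theta_0$, all $T\ge2$ and all step-sizes $\alpha^w,\alpha^\theta\in[m^{C_0}/T,\;m^{-C_0}/\log T]$,*
$$\min\{\Delta_V,\Delta_Q\}\ge c\min\Big\{1,\frac{R^4}{m^{1+\xi}}\Big\}.$$

Once $T$ is large, the step-size condition covers all choices $\alpha^w\propto T^{-a}$, $\alpha^\theta\propto T^{-a'}$ with $a,a'\in(0,1)$. It therefore includes both single-timescale and two-timescale methods.

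**Theorem 3.2 (Upper bound).** *Suppose Assumptions 2.1 and 2.2 hold and $1\le R\le\sqrt m$. With high probability, if $\epsilon\le1$ and $1/T\le\alpha^\theta\le\alpha^w\le1$, then*
$$\Delta_V+\Delta_Q\le O\Big(\epsilon^2+\frac1{\alpha^\theta T}+R^2\frac{\alpha^\theta}{\alpha^w}+R^3\alpha^w\Big)+\tilde O\Big(\frac{R^4}m\Big).$$
*In particular, for $T\ge m^2$, $\alpha^w=T^{-1/2}$ and $\alpha^\theta=\alpha^w/m$,*
$$\Delta_V+\Delta_Q\le O\Big(\frac{m+R^3}{\sqrt T}\Big)+O(\epsilon^2)+\tilde O\Big(\frac{R^4}m\Big).$$

Theorem 3.1 needs a growing radius. At constant radius, a much simpler example with a specially chosen activation shows that $1/m$ is still the limit.

**Proposition 3.3.** *Let $K=1$ and $R=5$. There are an activation, output weights, a value $\theta_0$ and, for each large even $m$, a two-state MDP satisfying Assumptions 2.1 and 2.2 with the following property. With probability $1-o(1)$, we have $\epsilon=0$ and $\min\{\Delta_V,\Delta_Q\}\ge c/(m\log^2m)$ for all $T$ and all step-sizes.*

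These statements compare with Tian et al. (2023b) as follows.

- **Width.** At constant radius, the floor $m^{-1/2}$ improves to $m^{-1}$, and no better exponent holds under Assumptions 2.1 and 2.2. The term $\epsilon$ also improves to $\epsilon^2$. Our transient term, however, has explicit polynomial factors in $m$.

- **Radius.** Consider problems of size polynomial in $m$ with $\epsilon=0$, and the step-sizes in the last display. As $T\to\infty$, the worst-case error is $m^{4\rho-1+o(1)}$ for $0<\rho\le1/4$. It is bounded away from zero for $1/4<\rho<1/2$.

- **State regularity.** Theorem 3.2 uses neither their smoothness assumption on $\hat w_\theta$ nor their "state regularity" assumption. The latter forces the Jacobian of $Q(w)$ to be injective, so it fails whenever there are more weights than state-action pairs. It fails in our examples, and we claim no lower bound under it.

- **Form of the examples.** The features have small norm and are shared by the two states. Their scale, and in general the scale of the rewards, depends on $m$.

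## 4 Tools in Our Analysis

### 4.1 Projection as Forgetting

The reward in our example has a linear part and an oscillating part. The ball contains a network that fits both, obtained by moving a small fraction of the neurons a long way. We also give the input a third coordinate carrying a very faint copy of the oscillation.

TD follows this faint signal and reaches the boundary of the ball before the signal becomes useful. Each projection then multiplies $w_t-w_0$ by a factor below one. The iterate is thus a discounted sum of past updates, and we show that the total weight in this sum is bounded independently of $t$.

### 4.2 Entrywise Control of Hidden Layers

Euclidean estimates cannot prove the lower bound, because the exact critic lies in the same ball as the iterates. We need to know that no individual neuron moves far. For this we track a finite hierarchy of vectors built from the weights. The device is adapted from the neural tangent hierarchy of Huang & Yau (2020), who used it for gradient flow over times polynomial in $m$. Bounded memory lets us apply it over arbitrary horizons.

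### 4.3 Gradient Splitting and Small Gain

The upper bound uses gradient splitting (Liu & Olshevsky (2021); Tian et al. (2023a)) and a small-gain argument (Olshevsky & Gharesifard (2022)). To avoid assumptions on $\hat w_\theta$, we freeze the comparison point on blocks of time, as in non-stationary optimization (Besbes et al. (2015)).

## 5 Conclusion

Without a conditioning assumption, projected neural AC with smooth activations competes with the best critic in the ball up to an error $\tilde O(R^4/m)$. For the deep networks of Assumption 2.3, this is tight in the exponent up to radius $m^{1/4}$, and the guarantee fails for $R=m^\rho$ with $1/4<\rho<1/2$. We leave open whether the same floor occurs with unit-norm features, or with tanh at constant radius.

# A Sketch of Proof

Appendix B defines the example, and Appendix C collects estimates shared by both theorems. The proof of Theorem 3.1 then has three steps.

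*Step 1: The network (Appendix D).* We define *tame* weights, at which the network is almost a polynomial of its input. Along tame paths the oscillating part of the reward cannot be learned, although some point of the ball fits it exactly.

*Step 2: The critic (Appendix E).* While the iterates are tame, the faint signal persists, so their memory is short. Short memory makes the next iterate tame.

*Step 3: The actor (Appendix F).* The actor optimizes the linear part alone and settles where the true gradient is large.

Theorem 3.2 and Proposition 3.3 are proved in Appendices G and H.

# B The Hard Instance

Decreasing $\xi$ strengthens Theorem 3.1, so assume $\xi<2\rho$. With a constant $c_0\in(0,1]$ to be fixed in Lemma D.5, put
$$\eta=\min\Big\{m^{-\xi/2},\frac{\sqrt m}{R^2}\Big\},\quad\beta=\max\Big\{\eta,\frac R{\sqrt m},\frac1{\eta R}\Big\},\quad\kappa=\frac{c_0\eta R^2}{\sqrt m},\quad\nu=\frac{\beta^{1/4}\kappa}R .$$
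Then $\kappa^2=c_0^2\min\{1,R^4/m^{1+\xi}\}$, so our goal is a lower bound of order $\kappa^2$. The number $\beta$ is a negative power of $m$, so its positive powers dominate all logarithms. For large $m$,
$$m^{-1/2}\le\nu\le\kappa/R\le\eta\beta,\qquad\kappa\le1.\tag{2}$$

Fix a constant $n\ge3$ with $\eta^{n-1}\le m^{-10}$. On $\mathbb R^n$ write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. For $i=0,\dots,n-1$ let
$$\ell_i=\frac{2i}{n-1}-1,\qquad y_i=(-1)^i2^{-n}\binom{n-1}i .$$
Then $\langle\ell,\mathbf 1\rangle=0$. Since $y$ is a finite difference of order $n-1$, it is orthogonal to every polynomial in $\ell$ of degree at most $n-2$.

The states are $\pm1$, with $s_0=1$. The next state is uniform whatever the action. For action $i$ in state $s$, set
$$x_i=(\eta\ell_i,\ \eta,\ \nu y_i),\qquad r_i=\kappa(\ell_i+y_i),\qquad\pi_\theta(i|s)=\frac1n\Big(1+\frac s4(\ell_i\cos\theta+y_i\sin\theta)\Big).$$
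Assumption 2.1 holds with absolute constants, and $\|x_i\|\le2\eta$. At a uniformly random state the action is uniform and the mean reward is zero. Hence, for all $\theta$,
$$Q_\theta^*(s,i)=r_i,\qquad V(\theta)=\frac\kappa4\big(\langle\ell,\ell\rangle\cos\theta+\langle y,y\rangle\sin\theta\big).\tag{3}$$

For this instance we regard $Q(w)$ as the vector $(Q(x_i,w))_i\in\mathbb R^n$. The stationary mean of $f$ does not depend on $\theta$:
$$\bar f(w)=\frac1n\sum_i\delta_i(w)\nabla Q(x_i,w),\qquad\delta(w)=r+\gamma\langle\mathbf 1,Q(w)\rangle\mathbf 1-Q(w).\tag{4}$$
We also use $\zeta(w)\in\mathbb R^2$, defined by
$$\zeta_1=\langle\delta,\ell\rangle=\kappa\langle\ell,\ell\rangle-\langle\ell,Q\rangle,\qquad\zeta_2=\langle\delta,\mathbf 1\rangle=-(1-\gamma)\langle\mathbf 1,Q\rangle.\tag{5}$$

# C Auxiliary Lemmas

This appendix uses only Assumptions 2.1 and 2.2.

## C.1 Properties of the Neural Network

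Define the backward vectors by
$$p^{(K)}=b,\qquad g^{(k)}=\sigma'(z^{(k)})\odot p^{(k)},\qquad p^{(k-1)}=W^{(k)T}g^{(k)}/\sqrt m,$$
where $\odot$ is the entrywise product. Then
$$\nabla_{W^{(1)}}Q=\frac{g^{(1)}x^T}{\sqrt m},\qquad\nabla_{W^{(k)}}Q=\frac{g^{(k)}h^{(k-1)T}}m\quad(k\ge2).\tag{6}$$
Let $\chi=\max_{s,a}\|x(s,a)\|$ if $\sigma(0)=0$, and $\chi=1$ otherwise. If all matrices have operator norm at most $5\sqrt m$, then $\|h^{(k)}\|\le C\chi\sqrt m$ and $\|p^{(k)}\|,\|g^{(k)}\|\le C\sqrt m$.

**Lemma C.1.** *Take a pass of the network at a feature $x$. Take a second pass that starts at layer $k$ from an arbitrary $\tilde z^{(k)}$ and uses matrices $\tilde W^{(l)}$, $l>k$. Suppose all matrices have operator norm at most $5\sqrt m$, and $\|\tilde W^{(l)}-W^{(l)}\|_F\le E$ for $l>k$. Put $F=\|\tilde z^{(k)}-z^{(k)}\|+\chi E$. Then for $l\ge k$,*
$$\|\tilde z^{(l)}-z^{(l)}\|\le CF,\qquad\|\tilde g^{(l)}-g^{(l)}\|\le C\big(E+F\max_{j\ge k}\|p^{(j)}\|_\infty\big).$$

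*Proof.* The first bound follows by forward induction. For the second, use backward induction with
$$\tilde g^{(l)}-g^{(l)}=\sigma'(\tilde z^{(l)})\odot(\tilde p^{(l)}-p^{(l)})+(\sigma'(\tilde z^{(l)})-\sigma'(z^{(l)}))\odot p^{(l)}$$
and $\|\tilde p^{(l-1)}-p^{(l-1)}\|\le5\|\tilde g^{(l)}-g^{(l)}\|+CE$. ∎

The next lemma is a version of the near-linearity estimate of Liu et al. (2020), with the dependence on the radius that we need.

**Lemma C.2.** *With high probability, $\|W_0^{(k)}\|_{op}\le3\sqrt m$ and $\|p^{(k)}(x,w_0)\|_\infty\lesssim1$ for all $k$ and all features $x$. On this event, let $R'\le2\sqrt m$. On the ball of radius $R'$ around $w_0$, the gradient $\nabla Q(x,\cdot)$ is bounded by $C$ and is $C$-Lipschitz. Moreover, for $w,w'$ in that ball,*
$$\|g^{(k)}(x,w)-g^{(k)}(x,w_0)\|\lesssim R',\qquad\|\nabla Q(x,w)-\nabla Q(x,w_0)\|\lesssim\chi R'/\sqrt m,$$
$$|Q(x,w')-Q(x,w)-\nabla Q(x,w)^T(w'-w)|\lesssim\chi R'^2/\sqrt m .$$

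*Proof.* The operator norm bound is standard. Given the lower layers, each initial pre-activation is a centered Gaussian of bounded variance. Hence $\|h^{(k)}\|_\infty\lesssim1$.

The entry $p_j^{(k-1)}$ is $m^{-1/2}$ times the inner product of $g^{(k)}$ with column $j$ of $W_0^{(k)}$. Let $\tilde g^{(k)}$ be computed with that column set to zero. It is independent of the column and has norm at most $C\sqrt m$, so its contribution is conditionally Gaussian with bounded variance. Zeroing the column changes $z^{(k)}$ by at most $3|h_j^{(k-1)}|$. Lemma C.1 and a union bound therefore give
$$\|p^{(k-1)}\|_\infty\lesssim1+\max_{l\ge k}\|p^{(l)}\|_\infty .$$
Backward induction from $p^{(K)}=b$ proves the first claim.

Now apply Lemma C.1 with $k=1$ and use (6). Taking the first pass at $w_0$ gives the first two displayed bounds, and the third follows by integration. Taking the first pass at any point of the ball, with $\|p\|_\infty\le C\sqrt m$, gives the Lipschitz bound. Boundedness is immediate from (6). ∎

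## C.2 Properties of the Critic Update

Let $\bar f(w,\theta)$ be the stationary mean of $f(O,w)$ under $\pi_\theta$. Let $\mathcal E\lesssim\chi R^2/\sqrt m$ be the bound on the linearization error in Lemma C.2 with $R'=R$.

**Lemma C.3.** *For $w,u\in\mathcal W$,*
$$(w-u)^T\bar f(w,\theta)\le-\frac{1-\gamma}2\|Q(w)-Q_\theta^*\|_\theta^2+C\big(\mathcal E^2+\|Q(u)-Q_\theta^*\|_\infty^2\big).$$

*Proof.* Put $e=Q(w)-Q_\theta^*$. The Bellman equation gives $\bar f=-\nabla Q(w)^TD_\theta(I-\gamma P_\theta)e$. Also $\nabla Q(w)(w-u)=e+e'$ with $\|e'\|_\infty\le\mathcal E+\|Q(u)-Q_\theta^*\|_\infty$. The left side is thus at most $-\mathcal N_\theta(e)+2\|e'\|_\infty\|e\|_\theta$. Apply (1) and Young's inequality. ∎

## C.3 Markov Noise

If $\epsilon\le1$, then $|Q|\le CR$ on $\mathcal W$, and hence $\|f\|,\|\psi_t\|\le CR$. The next lemma is the usual Poisson equation decomposition (Benveniste et al. (1990)).

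**Lemma C.4.** *Suppose $\epsilon\le1$. Let $F(O,w)$ be a real function that is bounded by $M$ and $M$-Lipschitz in $w\in\mathcal W$, with stationary mean $\bar F(w,\theta)$. Then*
$$F(O_t,w_t)-\bar F(w_t,\theta_t)=N_t+H_t-H_{t+1}+E_t,$$
*where $N_t$ is a martingale difference, $|N_t|,|H_t|\le CM$, and $|E_t|\le CMR(\alpha^w+\alpha^\theta)$.*

*Proof.* For i.i.d. sampling take $H_t=E_t=0$. For Markov sampling let
$$Z_\theta=\sum_{j\ge0}\big((P_\theta')^j-\mathbf 1\mu_\theta'^T\big)=(I-P'_\theta+\mathbf 1\mu_\theta'^T)^{-1}-\mathbf 1\mu_\theta'^T .$$
By mixing, $Z_\theta$ is bounded as an operator on $\ell_\infty$. The identity $\mu_{\vartheta}'^T-\mu_\theta'^T=\mu_\vartheta'^T(P_\vartheta'-P_\theta')Z_\theta$ shows that $\mu'_\theta$ is Lipschitz in $\theta$. The resolvent identity then shows the same for $Z_\theta$.

Let $H(\cdot,w,\theta)$ be $Z_\theta$ applied to the function $s\mapsto\mathbb E_\theta[F(O,w)\mid s]$. Set
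$$H_t=H(s_t,w_t,\theta_t),\qquad E_t=H_{t+1}-H(s_{t+1},w_t,\theta_t),$$
$$N_t=F(O_t,w_t)-\bar F(w_t,\theta_t)+H(s_{t+1},w_t,\theta_t)-H_t .$$
Since $(I-P'_\theta)Z_\theta=I-\mathbf 1\mu_\theta'^T$, the variable $N_t$ has conditional mean zero. The bounds follow because $H$ is bounded by $CM$ and is $CM$-Lipschitz in $(w,\theta)$. ∎

# D The Network on the Hard Instance

In Appendices D–F we work on the instance of Appendix B, with $m$ large.

## D.1 Trees and Tame Weights

Let $\mathcal H\subset\mathcal W$. A *tree over $\mathcal H$* is a vector in $\mathbb R^m$, attached to a hidden layer, that is built by the following rules.

- The vector $\mathbf 1$ (any layer), the vector $b$ (layer $K$) and the columns of $W^{(1)}$ (layer 1) are trees.
- If $u$ is a tree of the appropriate layer and $k\ge2$, then $W^{(k)}u/\sqrt m$ and $W^{(k)T}u/\sqrt m$ are trees.
- An entrywise product of trees of the same layer is a tree.

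Each occurrence of a weight matrix may come from a different element of $\mathcal H$. The *size* of a tree is the number of occurrences. Since $b\odot b=\mathbf 1$, there are finitely many shapes of each size.

Let $X_j(\mathcal H)$ be the largest sup norm of a tree of size at most $j$. Trees are linear in each occurrence, so $X_j$ is unchanged when $\mathcal H$ is replaced by its convex hull.

Let $\tilde\sigma$ be the Taylor polynomial of $\sigma$ at $0$ of degree $n-1$. In the network with activation $\tilde\sigma$, the vectors $\tilde z^{(k)},\tilde h^{(k)},\tilde p^{(k)},\tilde g^{(k)}$ are polynomials in $x$. Their coefficients are fixed linear combinations of trees of size at most some constant $q_0$. The vectors $\tilde z^{(k)}$ and $\tilde h^{(k)}$ have no constant term.

By (6), the gradient of this polynomial network is a finite sum $\sum_{\mathbf j\ne0}x^{\mathbf j}\Gamma_{\mathbf j}(w)$ over multi-indices $\mathbf j$. Each layer block of $\Gamma_{\mathbf j}(w)$ is a fixed linear combination of matrices
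$$ue_a^T/\sqrt m\quad(k=1),\qquad uv^T/m\quad(k\ge2),\tag{7}$$
where $u,v$ are trees over $\{w\}$ of size at most $q_0$ and $e_a$ is a coordinate vector of $\mathbb R^3$.

Fix an integer $J$ with $\beta^{J/3}\le1/m$, and put $q=Jq_0$.

**Lemma D.1.** *With high probability, $X_{2q}(\{w_0\})\le L:=C(\log m)^q$.*

*Proof.* We use Gaussian hypercontractivity (Janson (1997), Chapter 5): a polynomial $Y$ of degree $j$ in independent Gaussians satisfies $\|Y\|_{L^s}\le(s-1)^{j/2}\|Y\|_{L^2}$ for $s\ge2$.

We show by induction on the shape that each entry of a tree has bounded second moment, and hence bounded moments of every fixed order. Products are handled by Cauchy–Schwarz. For a matrix step,
$$\mathbb E\|Wu/\sqrt m\|^2\le(\mathbb E\|W/\sqrt m\|_{op}^4)^{1/2}(\mathbb E\|u\|^4)^{1/2}\le Cm .$$
Permutations of neurons that preserve $b$ preserve the law of $w_0$. Each entry therefore shares its law with at least $m/2$ entries, which completes the induction.

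Finally, take $s=\log m$, apply Markov's inequality at level $e^2\|Y\|_{L^s}$, and take a union bound over the $O(m)$ entries. ∎

Call $w\in\mathcal W$ *tame* if $X_{q_0}(\{w\})\le2L$.

**Lemma D.2.** *If $w$ is tame, then $\|\Gamma_{\mathbf j}(w)\|\lesssim1$ and*
$$\nabla Q(x_i,w)=\sum_{\mathbf j\ne0}x_i^{\mathbf j}\Gamma_{\mathbf j}(w)+\tilde O(m^{-10}).$$

*Proof.* The first bound follows from (7). Tameness gives $\|\tilde z^{(k)}\|_\infty\lesssim\eta$ and $\|\tilde p^{(k)}\|_\infty\lesssim1$. At the entries of $\tilde z^{(k)}$, both $\sigma-\tilde\sigma$ and $\sigma'-\tilde\sigma'$ are therefore $\tilde O(\eta^{n-1})$.

Forward induction gives $\|z^{(k)}-\tilde z^{(k)}\|,\|h^{(k)}-\tilde h^{(k)}\|\lesssim\eta^{n-1}\sqrt m$. Backward induction with
$$g-\tilde g=\sigma'(z)\odot(p-\tilde p)+(\sigma'(z)-\tilde\sigma'(\tilde z))\odot\tilde p$$
gives the same bound for $g^{(k)}-\tilde g^{(k)}$. Now use (6). ∎

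We record two estimates that hold on the whole ball. Let $\bar g^{(k)}=g^{(k)}(0,w_0)$ and $\hat g^{(k)}=\bar g^{(k)}/\|\bar g^{(k)}\|$. We have $\bar g^{(k-1)}=\sigma'(0)W_0^{(k)T}\bar g^{(k)}/\sqrt m$, with $\bar g^{(k)}$ independent of $W_0^{(k)}$. Hence $\|\bar g^{(k)}\|\ge c\sqrt m$ with high probability.

Let $G_1,G_2$ be the coefficients $\Gamma_{\mathbf j}(w_0)$ of the first two input coordinates, and let $G=[G_1,G_2]$. Their first-layer blocks are $\bar g^{(1)}e_1^T/\sqrt m$ and $\bar g^{(1)}e_2^T/\sqrt m$. Thus $c\|v\|\le\|Gv\|\lesssim\|v\|$ for $v\in\mathbb R^2$. For $\|w-w_0\|\le2R$, Lemmas C.1, C.2 and D.2, together with (2), give
$$\nabla Q(x_i,w)=\eta(\ell_iG_1+G_2)+\tilde O(\eta\beta),\qquad g^{(k)}(x_i,w)=\bar g^{(k)}+\tilde O(\beta\sqrt m).\tag{8}$$

## D.2 What the Ball Can Represent

We first cancel the random initial output. The Jacobian is very badly conditioned, so we argue topologically. The argument proves a weak form of the waist inequality of Gromov (2003).

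**Lemma D.3.** *With high probability, there is $w^\dagger$, differing from $w_0$ only in layer $K$, with $Q(w^\dagger)=0$ and $\|w^\dagger-w_0\|\le C\sqrt{\log m}$.*

*Proof.* Pair the rows of $W^{(K)}_0$ so that paired rows have opposite signs in $b$. Let $u$ collect the differences of paired rows, divided by $\sqrt2$. Condition on the sums of paired rows and on the lower layers. Then $u$ is standard Gaussian in dimension $m^2/2$, and $Q$ is an odd continuous map of $u$ into $\mathbb R^n$. Let $\mathcal Z$ be its zero set.

Let $M$ be an auxiliary standard Gaussian matrix with $m^2/2$ rows and $n+1$ columns. The Borsuk–Ulam theorem says that an odd continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero. So $Mv\in\mathcal Z$ for some unit vector $v$.

Fix a $1/(2m)$-net of that sphere with at most $(5m)^{n+1}$ points. With probability at least $1/2$ we have $\|M\|_{op}\le2m$, and then $M$ maps some net point to within distance 1 of $\mathcal Z$. Each net point is mapped to a standard Gaussian vector. Hence
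$$\Pr(\mathrm{dist}(u,\mathcal Z)\le1)\ge\tfrac12(5m)^{-n-1}.$$
The distance is 1-Lipschitz in $u$, so it deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. The last display forces the mean to be $O(\sqrt{\log m})$, and the same tail bound finishes the proof. ∎

From now on we fix a $w_0$ for which all the preceding events hold.

**Lemma D.4.** *If every point of the segment from $w_0$ to $w\in\mathcal W$ is tame, then $|\langle y,Q(w)\rangle|\lesssim\beta^{1/4}\kappa$.*

*Proof.* Consider the average $\frac1n\sum_iy_ix_i^{\mathbf j}$. It is $O(\nu)$ if the monomial involves the third coordinate. Otherwise it is zero for degree at most $n-2$, and $O(m^{-10})$ for higher degree. By Lemma D.2, $\|\nabla\langle y,Q\rangle\|\lesssim\nu$ at tame points.

Linearizing at $w_0$ and evaluating at $w^\dagger$ gives $|\langle y,Q(w_0)\rangle|\lesssim\nu+m^{-1/2}\lesssim\nu$. Integrating along the segment then gives the bound $\tilde O(\nu R)=\tilde O(\beta^{1/4}\kappa)$. ∎

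**Lemma D.5.** *If $c_0$ is small enough, some $w^*$ with $\|w^*-w_0\|\le R/2$ satisfies $Q(w^*)=r$.*

*Proof.* A Lipschitz function that is not affine is not a polynomial. For a continuous non-polynomial $\sigma$, the functions $t\mapsto\sigma(at+a')$ span a dense subspace of $C[-1,1]$ (Leshno et al. (1993)). We can therefore fix $n$ pairs $(a_j,a_j')$ for which the matrix $\Sigma_{ij}=\sigma(a_j\ell_i+a_j')$ is invertible.

Let $N=\lfloor c_1\eta^2R^2\rfloor$, which tends to infinity and is $o(m)$. Choose $n$ disjoint sets $I_j$ of $N$ first-layer neurons. For $v\in\mathbb R^n$ with $\|v\|\le R/6$, obtain $w(v)$ from $w^\dagger$ by two changes:

- replace each row of $W^{(1)}$ in $I_j$ by $(a_j,a_j',0)/\eta$;
- add $N^{-1/2}\hat g^{(2)}\sum_jv_j\mathbf 1_{I_j}^T$ to $W^{(2)}$.

The original rows have norm $\tilde O(1)$, so the first change has norm at most $C\sqrt N/\eta$. This is at most $R/6$ for small $c_1$. The second change has norm $\|v\|$. Thus $\|w(v)-w_0\|\le R/2$.

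At input $x_i$, the vector $h^{(1)}$ changes by some $\Delta h$ with at most $nN$ nonzero entries, each $O(1)$. The vector $z^{(2)}$ changes by
$$\Delta z=W^{\dagger(2)}\Delta h/\sqrt m+\sqrt{N/m}\,(\Sigma v)_i\,\hat g^{(2)},\qquad\|\Delta z\|\le C\sqrt N .$$
As a function of $z^{(2)}$, the output has gradient $g^{(2)}/\sqrt m$. By Lemma C.1, along this displacement $g^{(2)}$ stays within $\tilde O(\sqrt N)$ of $g^{(2)}(x_i,w_0)$. Since $Q(w^\dagger)=0$,
$$Q(x_i,w(v))=g^{(2)}(x_i,w_0)^T\Delta z/\sqrt m+\tilde O(N/\sqrt m).$$

The first part of $\Delta z$ contributes $p^{(1)}(x_i,w_0)^T\Delta h/\sqrt m+\tilde O(\sqrt{N/m})$, which is $\tilde O(N/\sqrt m)$ by Lemma C.2. Consequently
$$Q(w(v))=\sqrt{N/m}\,\big(\Lambda\Sigma v+e(v)\big).$$
Here $e$ is continuous with $\|e(v)\|\lesssim\sqrt N\lesssim\eta R$. The matrix $\Lambda$ is diagonal, with entries $g^{(2)}(x_i,w_0)^T\hat g^{(2)}/\sqrt m\ge c$ by (8).

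Finally, $\sqrt{m/N}\|r\|\le Cc_0R/\sqrt{c_1}$. For small $c_0$, the map $v\mapsto(\Lambda\Sigma)^{-1}(\sqrt{m/N}\,r-e(v))$ sends the ball $\|v\|\le R/6$ into itself. Brouwer's theorem gives a fixed point $v$, and we take $w^*=w(v)$. ∎

Together with (3), this proves part 1 of Theorem 3.1.

## D.3 Short Sums of Gradients Are Tame

**Lemma D.6.** *Let $\mathcal H\subset\mathcal W$ be finite, with $w_0\in\mathcal H$ and $X_q(\mathcal H)\le3L$. Suppose every $w\in\mathcal H$ can be written as*
$$w=w_0+\sum_l\lambda_l\Gamma_{\mathbf j_l}(w_l')+e,\qquad w_l'\in\mathcal H,\quad\sum_l|\lambda_l|\le\sqrt{\beta m},\quad\|e\|\le\frac1m.\tag{9}$$
*Then $X_q(\mathcal H)\le2L$.*

*Proof.* First, every tree of size at most $2q$ has Euclidean norm $\tilde O(\sqrt m)$. This follows by induction on the shape. A matrix step multiplies the norm by at most 5. In a product, at most one factor has size above $q$, and the others have sup norm at most $3L$. In particular, $X_{2q}\lesssim\sqrt m$.

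Now take a tree of size at most $j\le2q-q_0$, and switch its occurrences to $w_0$ one at a time. The final tree has sup norm at most $L$. Each switch changes the tree by the same expression with one occurrence replaced by $w-w_0$. We expand this difference using (9).

*The gradient terms.* Substituting $uv^T/m$ from (7) into a branch $W^{(k)}u'/\sqrt m$ gives $m^{-1/2}(v^Tu'/m)u$. By the first paragraph, $|v^Tu'|/m\lesssim1$. Transposed occurrences and first-layer columns behave in the same way. The whole expression is thus $\tilde O(m^{-1/2})$ times a tree over $\mathcal H$ of size at most $j+q_0$. These terms contribute $\tilde O(\sqrt\beta)X_{j+q_0}$ in total.

*The remainder.* Substituting $e$ gives a branch of Euclidean norm $\tilde O(1/m)$. On the way to the root, it is multiplied by matrices of bounded norm and, entrywise, by disjoint subtrees. At most one of these subtrees has size above $q$, and its sup norm is $\tilde O(\sqrt m)$. The contribution is $\tilde O(m^{-1/2})$.

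For large $m$ we conclude that $X_j\le L+1+\beta^{1/3}X_{j+q_0}$. Iterating $J$ times from $j=q$ gives
$$X_q\le\frac{L+1}{1-\beta^{1/3}}+\frac{X_{2q}}m\le2L.\qquad∎$$

# E Critic Update Analysis

Write $\alpha=\alpha^w$, $f_t=f(O_t,w_t)$, $w_t^+=w_t+\alpha f_t$, and $d_t=\|w_t^+-w_{t+1}\|$. Our *test functions* are the coordinates of $w$ together with
$$\varphi_1=\tfrac12\|w-w^*\|^2,\qquad\varphi_2=U/\eta,\qquad\varphi_3=\hat g^{(1)T}W^{(1)}e_3,$$
where
$$U=\Big(\beta^2\kappa^2+\frac{\zeta_1^2}{\langle\ell,\ell\rangle}+\frac{\zeta_2^2}{1-\gamma}\Big)^{1/2}.$$
On the ball of radius $2R$, their gradients are bounded and Lipschitz with constants polynomial in $m$.

## E.1 Removing the Noise

Apply Lemma C.4 to $F=\nabla\varphi^Tf$, then Azuma's inequality and a union bound. With probability at least $1-m^{-10}$, for all test functions and all intervals $I\subset[0,T)$,
$$\alpha\Big|\sum_{t\in I}\nabla\varphi(w_t)^T(f_t-\bar f(w_t))\Big|\le m^C\alpha\Big(\sqrt{|I|\log(mT)}+1+|I|(\alpha+\alpha^\theta)\Big).$$
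For large $C_0$, the right side is at most $m^{-10}(1+\alpha|I|)$. Call this event $\mathcal G$. The arguments of this appendix are deterministic on $\mathcal G$.

Take any $\tau\le T$ and any weights $0\le\Pi_0\le\dots\le\Pi_{\tau-1}\le1$, which may depend on the trajectory. Put $\omega_t=\alpha\Pi_t$ and $\Omega=\sum_t\omega_t$. Sums below run over $t<\tau$. Such weights are a nonnegative combination of indicators of intervals, with coefficients summing to at most one. Hence
$$\Big|\sum_t\omega_t\nabla\varphi(w_t)^T(f_t-\bar f(w_t))\Big|\le m^{-10}(1+\Omega).\tag{10}$$

By Taylor's theorem, $\alpha\nabla\varphi(w_t)^Tf_t=\varphi(w_t^+)-\varphi(w_t)+O(m^C\alpha^2)$. If $\varphi$ is $L_\varphi$-Lipschitz, summation by parts bounds $|\sum_t\Pi_t(\varphi(w_{t+1})-\varphi(w_t))|$ by $2L_\varphi R$. Therefore
$$\sum_t\omega_t\nabla\varphi(w_t)^T\bar f(w_t)=\sum_t\Pi_t\big(\varphi(w_t^+)-\varphi(w_{t+1})\big)+O\big(L_\varphi R+m^{-10}(1+\Omega)\big).\tag{11}$$

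## E.2 The Linear Part Is Learned

**Lemma E.1.** *For any such weights, let $Y=R^2/\kappa+\kappa\Omega$. Then*
$$\sum_t\omega_t\|\delta(w_t)\|\lesssim Y,\qquad\sum_t\omega_t\|\zeta(w_t)\|\lesssim\beta Y .$$

*Proof.* Apply (11) to $\varphi_1$. When the projection is active, $w_t^+-w_{t+1}$ points along the outward normal. Since $\|w^*-w_0\|\le R/2$,
$$\varphi_1(w_t^+)-\varphi_1(w_{t+1})\ge(w_{t+1}-w^*)^T(w_t^+-w_{t+1})\ge Rd_t/2 .$$
On the hard instance $\chi\le2\eta$, so $\mathcal E\lesssim\kappa$. Also $\|\delta\|\le2\|r-Q\|$. Lemma C.3 with $u=w^*$ thus gives $\nabla\varphi_1^T\bar f\le-c\|\delta\|^2+\tilde O(\kappa^2)$. It follows that
$$R\sum_t\Pi_td_t+\sum_t\omega_t\|\delta(w_t)\|^2\lesssim R^2+\kappa^2\Omega=\kappa Y .$$
The first claim follows from $\|\delta\|\le\kappa+\|\delta\|^2/\kappa$. By (2), we also obtain
$$R+\sum_t\Pi_td_t\lesssim(\kappa/R)Y\le\eta\beta Y.\tag{12}$$

Next consider $\varphi_2$. By (4), (5) and (8),
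$$\bar f=\eta\big(G\zeta+\tilde O(\beta\|\delta\|)\big),\qquad\nabla\varphi_2=-\big(G\zeta+\tilde O(\beta\|\zeta\|)\big)/U .$$
We have $\|\zeta\|\le U\le C(\beta\kappa+\|\zeta\|)$. Hence $L_{\varphi_2}\lesssim1$ and $\|\zeta\|^2/U\ge c(\|\zeta\|-\beta\kappa)$. Using $\|G\zeta\|\ge c\|\zeta\|$ and $\|\zeta\|\le C\|\delta\|$, we get
$$-\nabla\varphi_2^T\bar f\ge c\eta\|\zeta\|-\tilde O(\eta\beta)(\kappa+\|\delta\|).$$
Now (11), (12) and the first claim give $\eta\sum_t\omega_t\|\zeta(w_t)\|\lesssim\eta\beta Y$. ∎

## E.3 The Oscillating Part Is Not Learned

**Lemma E.2.** *On $\mathcal G$, we have $|\langle y,Q(w_t)\rangle|\lesssim\beta^{1/4}\kappa$ for every $t\le T$.*

*Proof.* Let $\mathcal H_\tau=\{w_0,\dots,w_\tau\}$. We prove by induction that $X_q(\mathcal H_\tau)\le2L$ and that every element of $\mathcal H_\tau$ has the form (9). The convex hull of $\mathcal H_\tau$ is then tame, so Lemma D.4 gives the claim. The case $\tau=0$ is Lemma D.1. Assume the statement for $\tau-1$.

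*The iterate is a discounted sum.* The projection satisfies $w_{t+1}-w_0=\frac R{R+d_t}(w_t^+-w_0)$. Choose the weights $\Pi_t=\prod_{j=t}^{\tau-1}\frac R{R+d_j}$, with $\Pi_\tau=1$. Then
$$w_\tau-w_0=\sum_t\omega_tf_t,\qquad\sum_t\Pi_td_t=R\sum_t(\Pi_{t+1}-\Pi_t)\le R.\tag{13}$$

*Its memory is short.* For $t<\tau$, the induction hypothesis and Lemma D.4 give
$$\langle\delta(w_t),y\rangle=\kappa\langle y,y\rangle-\langle y,Q(w_t)\rangle\ge c\kappa .$$
By (6) and (8), at these points
$$\nabla\varphi_3^T\bar f=\frac\nu n\sum_i\delta_iy_i\frac{\hat g^{(1)T}g^{(1)}(x_i,w_t)}{\sqrt m}\ge\nu\big(c\kappa-\tilde O(\beta)\|\delta\|\big).$$
The function $\varphi_3$ is 1-Lipschitz. Thus (11), (13) and Lemma E.1 yield
$$c\kappa\Omega\le CR/\nu+\tilde O(\beta)Y+Cm^{-9}(1+\Omega).$$
The multiples of $\Omega$ on the right are $o(\kappa)\Omega$ and can be absorbed. Since $R/\nu=\beta^{-1/4}R^2/\kappa$, we obtain
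$$Y\le C\beta^{-1/4}R^2/\kappa\le C\beta^{-1/4}\sqrt m/\eta .\tag{14}$$
This bound does not depend on $\tau$. Because $1/\eta\le\beta R$, it also gives $Y\le m$ and $\Omega\le m^2$.

*The iterate has the form (9).* By (4), (13) and Lemma D.2,
$$w_\tau-w_0=\sum_t\sum_{\mathbf j\ne0}\omega_t\Big(\frac1n\sum_i\delta_i(w_t)x_i^{\mathbf j}\Big)\Gamma_{\mathbf j}(w_t)+e .$$
The remainder $e$ consists of the Taylor error, which is $\tilde O(m^{-10}Y)$, and the noise. Applying (10) to the $O(m^2)$ coordinates bounds the noise by $Cm^{-9}(1+\Omega)$. Hence $\|e\|\le1/m$.

For the first two input coordinates, the averages in parentheses equal $\eta\zeta_1$ and $\eta\zeta_2$. Every other monomial is at most $\eta\beta$ in absolute value. By Lemma E.1 and (14), the absolute values of all coefficients sum to at most
$$C\sum_t\omega_t\big(\eta\|\zeta(w_t)\|+\eta\beta\|\delta(w_t)\|\big)\lesssim\eta\beta Y\lesssim\beta^{3/4}\sqrt m .$$
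For large $m$ this is below $\sqrt{\beta m}$, so (9) holds.

*Closing the induction.* A tree of size at most $q$ is $Cm^q$-Lipschitz in each occurrence, and $\|w_\tau-w_{\tau-1}\|\le CR\alpha$. For large $C_0$, this gives $X_q(\mathcal H_\tau)\le3L$. Lemma D.6 improves the bound to $2L$. ∎

By (1) and Cauchy–Schwarz, on $\mathcal G$ and for every $t$,
$$\mathcal N_{\theta_t}(Q(w_t)-r)\ge(1-\gamma)\frac{\langle y,r-Q(w_t)\rangle^2}{\langle y,y\rangle}\ge c\kappa^2 .$$
Since $\Pr(\mathcal G)\ge1/2$, we conclude that $\Delta_Q\ge c\kappa^2$.

# F Actor Update Analysis

In the hard instance, the discounted occupation of state $1$ exceeds that of state $-1$ by exactly one. The conditional mean of $\psi_t$ is therefore
$$\bar\psi_t=\tfrac14\big(-\langle\ell,Q(w_t)\rangle\sin\theta_t+\langle y,Q(w_t)\rangle\cos\theta_t\big).$$
By (5), this equals $-\frac\kappa4\langle\ell,\ell\rangle\sin\theta_t+O(v_t)$, where $v_t=\|\zeta(w_t)\|+|\langle y,Q(w_t)\rangle|$.

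Apply Lemma E.1 with $\tau=T$ and $\Pi_t\equiv1$. Since $\alpha T\ge m^{C_0}\ge R^2/\kappa^2$, the time average of $\|\zeta(w_t)\|$ is $\tilde O(\beta\kappa)$ on $\mathcal G$. Lemma E.2 bounds the other part of $v_t$. Off $\mathcal G$ we have $v_t\le CR$. Hence, as $m\to\infty$ and uniformly over the allowed $T$ and step-sizes,
$$\frac1T\sum_t\mathbb Ev_t=o(\kappa).$$

Now $\cos\theta_{t+1}=\cos\theta_t+\alpha^\theta\psi_t\sin\theta_t+O((\alpha^\theta R)^2)$. Taking expectations and summing,
$$\frac{\kappa\langle\ell,\ell\rangle}{4T}\sum_t\mathbb E\sin^2\theta_t\le\frac2{\alpha^\theta T}+C\alpha^\theta R^2+o(\kappa)=o(\kappa).$$
The time average of $\mathbb E\sin^2\theta_t$ is thus $o(1)$. By (3),
$$V'(\theta)^2\ge\frac{\kappa^2}{16}\Big(\tfrac12\langle y,y\rangle^2\cos^2\theta-\langle\ell,\ell\rangle^2\sin^2\theta\Big).$$
Averaging gives $\Delta_V\ge c\kappa^2$, which completes the proof of Theorem 3.1. ∎

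# G Small Gain Analysis

We return to a general MDP and prove Theorem 3.2. Put
$$e_t=\|Q(w_t)-Q_{\theta_t}^*\|_{\theta_t}^2,\qquad\Delta_D=\frac1T\sum_t\mathbb Ee_t .$$
By (1), $\Delta_Q\le4\Delta_D+4\epsilon^2$, so it suffices to bound $\Delta_V$ and $\Delta_D$.

A bounded score makes $\pi_\theta(\cdot|s)$ Lipschitz in total variation. By the resolvent identity, $Q_\theta^*$ is then Lipschitz in the sup norm and $\phi_\theta$ is Lipschitz in $\ell_1$. The policy gradient formula shows that $\nabla V$ is Lipschitz.

*From critic to actor.* Since $\phi_\theta\le\mu_\theta/((1-\gamma)\mu_{\min})$, the conditional mean $\bar\psi_t$ of $\psi_t$ satisfies $\|\bar\psi_t-\nabla V(\theta_t)\|^2\le Ce_t$. Smoothness of $V$ gives
$$\mathbb EV(\theta_{t+1})\le\mathbb EV(\theta_t)-\frac{\alpha^\theta}2\mathbb E\|\nabla V(\theta_t)\|^2+C\alpha^\theta\mathbb Ee_t+C(\alpha^\theta R)^2 .$$
Since $V$ is bounded,
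$$\Delta_V\le C\Big(\Delta_D+\frac1{\alpha^\theta T}+\alpha^\theta R^2\Big).\tag{15}$$

*From actor to critic.* Fix $h\in(0,1]$. Cut time into blocks of length $B=1+\lfloor h/\alpha^\theta\rfloor$, the last possibly shorter. There are at most $2\alpha^\theta T/h$ blocks. On a block $I$ starting at $t_0$, put $u=\hat w_{\theta_{t_0}}$. Then
$$\|Q(u)-Q_{\theta_t}^*\|_\infty\le\epsilon+C\|\theta_t-\theta_{t_0}\|,$$
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+2\alpha^w(w_t-u)^Tf(O_t,w_t)+C(\alpha^wR)^2 .$$
Conditionally on the history at $t_0$, apply Lemma C.4 to $F=(w-u)^Tf(O,w)$, with $M=CR^2$. Summing over $I$ and using Lemma C.3,
$$\sum_{t\in I}\mathbb Ee_t\le C\Big(\frac{R^2}{\alpha^w}+|I|\big(R^3\alpha^w+\mathcal E^2+\epsilon^2\big)+\sum_{t\in I}\mathbb E\|\theta_t-\theta_{t_0}\|^2\Big).$$

Split $\theta_t-\theta_{t_0}$ into its drift and its martingale part. Since $(B-1)\alpha^\theta\le h$,
$$\sum_{t\in I}\mathbb E\|\theta_t-\theta_{t_0}\|^2\le2h^2\sum_{t\in I}\mathbb E\|\bar\psi_t\|^2+C|I|\alpha^\theta R^2 .$$
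Also $\|\bar\psi_t\|^2\le2\|\nabla V(\theta_t)\|^2+Ce_t$. Summing over blocks gives
$$\Delta_D\le C\Big(\frac{R^2\alpha^\theta}{h\alpha^w}+R^3\alpha^w+\mathcal E^2+\epsilon^2\Big)+Ch^2(\Delta_V+\Delta_D),\tag{16}$$
with $C$ independent of $h$.

*Closing the loop.* Substitute (15) into (16), and choose the constant $h$ so that the coefficient of $\Delta_D$ on the right is at most $1/2$. This bounds $\Delta_D$, and (15) then bounds $\Delta_V$. Since $\mathcal E^2=\tilde O(R^4/m)$, Theorem 3.2 follows. ∎

# H The Constant Radius Case

We prove Proposition 3.3. Let $\sigma(z)$ equal $0$ for $z\le1$, $(z-1)^2/2$ on $[1,2]$, and $z-3/2$ for $z\ge2$. Let half the entries of $b$ be $1$ and the rest $-1$. Put $u=\sqrt{2\log m}+1$ and $\kappa=1/(2u^2\sqrt m)$.

Use the states and transitions of Appendix B. The actions are $a=\pm1$, with scalar feature $a/u$ and reward $a\kappa$. Take $\pi_\theta(a|s)=\frac12(1+\frac12sa\sin\theta)$ and $\theta_0=0$. As in (3), $Q_\theta^*(s,a)=a\kappa$ and $V(\theta)=\frac\kappa2\sin\theta$.

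By Gaussian tail bounds, the following hold with probability $1-o(1)$:

- all initial weights lie in $[-u,u]$;
- some neuron with $b_j=1$ has weight at least $u-2$;
- some neuron with $b_j=-1$ has weight at most $2-u$.

Moving these two weights to $u+1$ and $-u-1$ costs at most $3\sqrt2<5$. The output then equals $a\,\sigma(1+1/u)/\sqrt m=a\kappa$, so $\epsilon=0$.

At $w_0$, however, the output and its gradient vanish on both features. Neither the critic nor the actor ever moves. Hence $\Delta_V=\kappa^2/4$ and $\Delta_Q\ge(1-\gamma)\kappa^2$, where $\kappa^2\ge c/(m\log^2m)$. ∎
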